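\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,mdframed}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\bq{\bar q}
\def\hT{\hat\Theta}

\begin{document}

\title{The Whittle Index Is Within a Universal Constant of the Minimum Loss for Spectrum Sharing over Independent Symmetric Markov Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Secondary User (SU) that transmits on up to $L$ of $N$ channels per time-slot, pays a penalty $\gamma$ for each collision with a Primary User (PU), and observes only its own acknowledgements. The PU occupancies are independent symmetric two-state Markov chains with arbitrary transition probabilities $q_i\in(0,1/2]$. Blind access already earns half of the largest possible throughput in this model. We therefore judge a policy by its \emph{loss}, the amount by which its long-run penalized throughput falls short of $L$ packets per slot. We prove that the Age of Information (AoI) based Whittle index policy of Nam, Tripathi and Love, which never leaves a free channel, has a loss within a constant factor of the minimum. The constant is large, but it does not depend on $N$, $L$, $\gamma$ or the $q_i$. We also determine the minimum loss in closed form up to a constant factor. It follows that observing every channel after every slot would reduce the loss by at most a factor $O(\sqrt L)$. Finally, we show that the heuristic index proposed by the same authors, used without back-off, can collide $\Omega(N)$ times as often as necessary.
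\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{pportunistic} spectrum access lets a secondary user (SU) transmit in the gaps left by a primary user (PU). It is most useful when PU activity changes slowly, since a well-informed SU then succeeds in nearly every slot. What separates policies in this regime is how often they fail. Throughputs of $0.99$ and $0.9999$ are almost equal, but the first SU disturbs the PU a hundred times as often as the second.

Nam, Tripathi and Love \cite{nam} model the PU by independent symmetric Markov chains with different speeds. They maximize SU throughput minus a collision penalty, under a limit on the number of channels used at once. They derive a Whittle index as a function of the Age of Information (AoI) of each channel, and also propose a simpler heuristic index. Both do well in simulations, but no bound on their distance from the optimum is given.

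In this paper, we prove such a bound for every instance of that model. The loss of their Whittle index policy is at most a universal constant times the loss of the best policy, however small the latter is.

Two features of the problem make this difficult. First, the loss can be dominated by rare periods in which many slow channels are occupied together. The Lagrangian relaxation behind the index constrains only averages and misses these periods. Second, the index treats the current price of a channel as permanent. A brief shortage therefore makes the SU retry many slow channels at once, and we must bound the cost of these retries over arbitrarily many time scales.

\paragraph*{\textbf{Related Work}}
The Whittle index \cite{whittle} for two-state channels was computed by Liu and Zhao \cite{liuzhao}. For identical, positively correlated channels and no back-off, it reduces to the myopic policy, which is optimal \cite{ahmad,ahmadliu}. For non-identical channels, asymptotic optimality is known when the number of channels grows within fixed classes, under additional stability assumptions \cite{weber,ouyang}. See \cite{nino} for a recent survey.

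The closest result is due to Guha, Munagala and Shi \cite{gms}. They give a $(2+\epsilon)$-approximation of the optimal \emph{reward}, and a matching guarantee for a thresholded Whittle index. Their channels may be asymmetric and have unequal rates. For the symmetric unit-rate channels of \cite{nam}, however, a factor of two in throughput is achieved by ignoring all feedback. Even a $(1-\epsilon)$-approximation of the reward gives no multiplicative control of a loss much smaller than $\epsilon$. We know of no published constant-factor guarantee on the loss for non-identical channels.

We borrow three tools. Our Lagrangian bound uses single-channel dual potentials as in \cite{gms}. Our hitting estimate rests on a variational inequality for reversible chains of the kind used by Kipnis and Varadhan \cite{kv}. Our coupling uses sequential thinning, in the spirit of \cite{lss,broman}.

\paragraph*{\textbf{Contributions}}
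All of our results concern independent symmetric channels with $q_i\le1/2$.
\begin{enumerate}
\item We give two explicit lower bounds on the loss. One measures the scarcity of free channels and the other the cost of finding them. Each alone can be loose by an unbounded factor.
\item We show that the Whittle index policy of \cite{nam} achieves their sum up to a universal constant. This determines the minimum loss up to a constant. The guarantee survives if the $q_i$ are known only within a constant factor.
\item We deduce that this policy is within a factor $O(\sqrt L)$ of an SU that observes all $N$ channels after every slot.
\item We show that the heuristic index of \cite{nam}, without back-off, can be worse than optimal by a factor $\Omega(N)$.
\end{enumerate}

\paragraph*{\textbf{Organization}}
Section~\ref{sec:model} sets up the problem and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:policies} states the main theorem, which we prove in Section~\ref{sec:count}. Section~\ref{sec:heur} treats the heuristic index, and Section~\ref{sec:concl} concludes.

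\section{System Model}\label{sec:model}
We use the model of \cite{nam}. Let $X_i(t)=1$ if the PU occupies channel $i$ in slot $t$, and $X_i(t)=0$ if the channel is free.

\begin{assumption}
Each $X_i$ is a stationary two-state Markov chain that changes state with probability $q_i$ in each slot, where $0<q_1\le\dots\le q_N\le1/2$.
\end{assumption}

\begin{assumption}
The chains $X_1,\dots,X_N$ are independent and are not affected by the SU.
\end{assumption}

The state of channel $i$ differs from its state $\Delta$ slots earlier with probability
\begin{equation}
p_i(\Delta)=\tfrac12\big(1-(1-2q_i)^\Delta\big).
\end{equation}

\paragraph*{\textbf{Access and Feedback}}
The SU has $L$ radios, $1\le L\le N$. In each slot, every radio either stays idle or transmits on a channel of its own. A transmission succeeds on a free channel and collides otherwise. The SU learns these outcomes at the end of the slot and observes nothing else. A policy may be randomized and may depend on all past outcomes and on the $q_i$.

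\paragraph*{\textbf{Measuring Loss}}
Let $R(t)$, $C(t)$ and $I(t)$ count the successes, collisions and idle radios in slot $t$. The reward in \cite{nam} is $R(t)-\gamma C(t)$, and we allow any $\gamma\ge0$. With $d=1/(1+\gamma)$,
\[
L-\big(R(t)-\gamma C(t)\big)=(1+\gamma)\big(C(t)+d\,I(t)\big).
\]
We drop the factor $1+\gamma$, which does not affect ratios.

\begin{mdframed}
\textbf{Problem 1} \textit{(Loss Minimization)}

Find $\ell^*=\inf_\pi\ell^\pi$, where the loss of policy $\pi$ is
\[
\ell^\pi=\limsup_{T\to\infty}\frac1T\,\E_\pi\sum_{t=1}^T\big(C(t)+d\,I(t)\big).
\]
\end{mdframed}

For a policy that never idles, the loss is its collision rate.

\section{Bounding the Minimum Loss}\label{sec:lower}
An idle radio costs $d$, so we put $\bq_j=\min(q_j,d)$ for $j\le N$ and $\bq_j=d$ for all $j>N$. Let $n(\theta)=\#\{j\ge1:\bq_j\le\theta\}$, which is finite for $\theta<d$. For a binomial variable $\mathrm{Bin}(n)$ with $n$ fair trials, let
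\[
\tau(n)=\P(\mathrm{Bin}(n)<L),\quad \psi(n)=\E(L-\mathrm{Bin}(n))^+ .
\]
With $a(\theta)=\sum_{j\le N}\big(1-\sqrt{q_j/\theta}\big)^+$, define
\begin{equation}\label{eq:GB}
G=\int_0^d\!\psi(n(\theta))\,d\theta,\quad
B=\sup_{0<\theta\le d}\theta\big(2L-a(\theta)\big).
\end{equation}

The quantity $G$ is the loss of an SU that knows the previous state of every channel and uses the $L$ slowest free ones, idling when that is cheaper. The quantity $B$ comes from the Lagrangian relaxation. When a packet is worth $\theta$ collisions, an occupied channel should be retried about every $1/\sqrt{q_j\theta}$ slots. A fraction of order $\sqrt{q_j/\theta}$ of its free time then goes unnoticed.

\begin{mdframed}
\begin{thm}\label{thm:lower}
We have $\ell^*\ge\max(G/2,\,B/16)$. The bound $G/2$ also holds under \emph{full sensing}, where the SU observes all $N$ channels at the end of every slot.
\end{thm}
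\end{mdframed}
\begin{proof}
The first bound conditions on the previous slot. The second sums one potential function per channel. Appendix~\ref{app:lower} gives both arguments.
\end{proof}

Both quantities are needed, even when $\gamma=0$. If $L=1$, $N=3$ and $q_j=q\to0$, then $G\to1/8$ while $B\le9q/4$. If $N=2L+m$ with $m=\lceil8\sqrt{L\ln L}\rceil$, $q_j=q=L^{-4}$ and $L\to\infty$, then $G=O(Lq)$ by Hoeffding's inequality, while $B\ge N^2q/(4m)$.

\section{Spectrum Access Policies}\label{sec:policies}
The policies of \cite{nam} always reuse a channel after a success. Under such a policy, a channel is either \emph{held}, meaning that it was used successfully in the previous slot, or \emph{waiting}. The AoI $\Delta_i\ge1$ of a waiting channel is the time since its last collision. Initially all channels are waiting with AoI $1$. A transmission on a waiting channel is called a \emph{probe}.

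\subsection{Whittle Index Policy}
The Whittle index of a waiting channel \cite{liuzhao,nam} can be written as $1/(1+c_i(\Delta_i))$, where
\begin{equation}\label{eq:index}
c_i(\Delta)=\frac{1+(1-2q_i)^\Delta}{2q_i\sum_{s=1}^{\Delta}s(1-2q_i)^{s-1}} .
\end{equation}
The Whittle index policy of \cite{nam} gives held channels top priority and ranks the others by increasing $c_i(\Delta_i)$. Of the first $L$ channels, it uses the held ones and those whose AoI has reached the back-off threshold, that is, $c_i(\Delta_i)\le1/\gamma$. Here $1/0=\infty$.

The closed form printed in \cite{nam} corresponds to $c_i(\Delta-1)$, with $c_i(0)=\infty$. Our results also hold if this shifted form is used for the ranking, or for both the ranking and the threshold. In fact, we use only the order of magnitude of the index, which is
\begin{equation}\label{eq:chi}
\chi_i=\max\Big(q_i,\ \frac1{q_i\Delta_i^2}\Big).
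\end{equation}
We call $\chi_i$ the \emph{price} of probing channel $i$.

\begin{defn}
For $\kappa\ge1$, a policy is \textbf{$\kappa$-regular} if the following hold in every slot.
\begin{enumerate}
\item[(R1)] Every held channel is used.
\item[(R2)] If a waiting channel $i$ with $\Delta_i\ge2$ and $\kappa\chi_i\le d$ is not used, then no radio is idle and every probe has price at most $\kappa\chi_i$.
\item[(R3)] Every probe has price at most $\kappa/\gamma$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:regular}
The Whittle index policy is $512$-regular under any tie-breaking rule. If it is run with estimates in $(0,1/2]$ that are within a factor $r$ of the $q_i$, it is $512r^2$-regular.
\end{lem}
\begin{proof}
We compare \eqref{eq:index} with \eqref{eq:chi} in Appendix~\ref{app:regular}.
\end{proof}

\subsection{Performance Guarantee}
\begin{mdframed}
\begin{thm}\label{thm:main}
For every $\kappa\ge1$ there is a constant $M_\kappa$ such that, for all $N$, $L$, $\gamma\ge0$ and $q_1,\dots,q_N\in(0,1/2]$, every $\kappa$-regular policy $\pi$ satisfies
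\[
\tfrac1{18}(G+B)\le\ell^*\le\ell^\pi\le M_\kappa(G+B).
\]
In particular, the loss of the Whittle index policy is at most a universal constant times $\ell^*$.
\end{thm}
\end{mdframed}

For $\gamma=0$ the Whittle index policy never idles. Its collision rate is then within a constant factor of the lowest rate attainable by any policy that uses $L$ channels in every slot. The theorem also limits what additional sensing could achieve.

\begin{cor}\label{cor:sensing}
The loss of the Whittle index policy is at most a universal constant times $\sqrt L$ times the minimum loss under full sensing.
\end{cor}
\begin{proof}
Appendix~\ref{app:blocks} shows that $B=O(\sqrt L\,G)$. Now apply Theorems~\ref{thm:lower} and~\ref{thm:main}.
\end{proof}

\section{Counting Collisions}\label{sec:count}
This section proves Theorem~\ref{thm:main}. Every collision ends a stay on a channel that began with a probe, so it suffices to count probes and idle radios. A regular policy makes an expensive probe only when cheap free channels are scarce. We bound this event by one that depends on the PU alone, and then estimate how often it occurs.

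We write $x\lesssim y$ if $x$ is at most a constant times $y$, and $x\asymp y$ if also $y\lesssim x$. The constants are absolute, except in Lemmas~\ref{lem:routine} and~\ref{lem:early}, where they depend on $\kappa$. A \emph{rate} is the upper limit of an expected count per slot.

\subsection{Blocks and the Base Price}
We cut the list of channels into blocks, each of which makes a shortage about four times less likely. For $k,j\ge1$, let
\begin{gather*}
n_k=\min\{n:\tau(n)\le4^{-k}\},\qquad \sigma_k=1+\sqrt{L/k},\\
k(j)=\min\{k\ge1:j\le n_k\}.
\end{gather*}

\begin{lem}\label{lem:blocks}
We have $n_1\ge2L$ and, for all $k\ge1$,
\begin{gather*}
n_k-2L+\sqrt L\asymp k\sigma_k,\qquad n_{k+1}-n_k\asymp\sigma_k,\\
\psi(n_k)\asymp\sigma_k4^{-k},\qquad
\max_{1\le n\le n_k}\ln\frac{\tau(n-1)}{\tau(n)}\lesssim\frac1{\sigma_k}.
\end{gather*}
\end{lem}
\begin{proof}
These are binomial tail estimates, derived in Appendix~\ref{app:blocks}.
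\end{proof}

Let $A=\sum_{j\le2L}\sqrt{\bq_j}$. The \emph{base price} is
\begin{equation}\label{eq:theta0}
\theta_0=\min\big\{\theta\ge\bq_{n_1}:n(\theta)\ge2L+A/\sqrt\theta\big\}.
\end{equation}
It exists and is at most $d$, because $n(\cdot)$ is right-continuous and $n(d)=\infty$. Put $Y=A/\sqrt{\theta_0}$. For $j,k\ge1$, define
\begin{gather*}
\theta_j=\max(\bq_j,\theta_0),\quad \omega_j=\sqrt{\bq_j/\theta_j},\quad \Theta_k=\theta_{n_k},\\
\hT_k=\sum_{k'=1}^k2^{k-k'}\Theta_{k'},\qquad g_k=\hT_k\sigma_k4^{-k}.
\end{gather*}
Then $\omega_j\le1$, $\sum_{j\le2L}\omega_j=Y$ and $\Theta_1=\theta_0$. We think of $g_k$ as the loss that may be charged to block $k$. For $y\in[\theta_0,d)$, let $b(y)$ be the largest $k$ with $\Theta_k\le y$.

\begin{lem}\label{lem:budget}
We have
\begin{equation}\label{eq:budget}
\theta_0\Big(Y+\sqrt L+\!\!\sum_{j:\bq_j<\theta_0}\!\!\omega_j\Big)+\sum_{k\ge1}g_k\lesssim G+B .
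\end{equation}
For $v\ge1$, the set $\mathcal J=\{j:|k(j)-k|\le v\}$ satisfies
\begin{equation}\label{eq:count}
|\mathcal J|\lesssim v\sigma_k^2 .
\end{equation}
If $k\ge b(y)/2$ for some $y\in[\theta_0,d)$, then also
\begin{equation}\label{eq:wcount}
\sum_{j\in\mathcal J}\omega_j\lesssim v\sigma_k .
\end{equation}
\end{lem}
\begin{proof}
The base price is paid for by $B$ when $Y$ is large compared with $\sqrt L$, and by $G$ otherwise. Appendix~\ref{app:budget} has the calculation.
\end{proof}

\subsection{A Reversible Reference System}
Fix $y\in(0,d)$ and a constant $\alpha\in(0,1/2]$. For each channel with $q_i\le y$, let $\eta_i=\alpha\sqrt{q_i/y}$. Let $Z_i$ be a stationary chain on $\{0,1\}$ that moves from $0$ to $1$ with probability $q_i(1-\eta_i)$, and from $1$ to $0$ with probability $q_i(1+\eta_i)$. Thus $\P(Z_i=1)=(1-\eta_i)/2$. The $Z_i$ are independent. We call them the \emph{reference system at price $y$}, and write
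\[
F_m=\sum_{i\le m}Z_i,\quad F=F_{n(y)},\quad s(y)=\E(L-F)^+ .
\]

\begin{lem}\label{lem:short}
There is an absolute constant $\alpha$ for which the following hold. Let $y\in[\theta_0,d)$, $b=b(y)$, $b/2\le k\le b$ and $\rho_k=\max(1,\hT_k/y)$. Then
\begin{align}
\P(F_{n_k}<L)&\lesssim4^{-k}\sqrt{\rho_k},\label{eq:prob}\\
\textstyle\sum_{i\le n_k}q_i&\lesssim\sigma_k\hT_k/\sqrt{\rho_k},\label{eq:speed}\\
y\,s(y)&\lesssim g_{b+1}\sqrt{y/\Theta_{b+1}}.\label{eq:shigh}
\end{align}
For $0<y<\theta_0$, we have
\begin{equation}\label{eq:slow}
y\,s(y)\le B+\theta_0\sqrt L .
\end{equation}
\end{lem}
\begin{proof}
At a fixed time, the reference system is a set of fair coins from which a few have been erased. Appendix~\ref{app:short} bounds the effect of the erasures.
\end{proof}

We fix this $\alpha$ and set $K=100\kappa^2/\alpha^2$. For $0<z\le2\kappa d$, call channel $i$ \emph{$z$-settled} in slot $t$ if $q_i\le z/K$ and the channel was free in each of the previous $H_i=\lceil4\kappa/\sqrt{q_iz}\rceil$ slots. This property does not depend on the policy. We use finitely many values of $z$ in each instance, so we may ignore the initial slots with $t\le\max_iH_i$.

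\begin{lem}\label{lem:settled}
Let $0<z\le2\kappa d$ and let the policy be $\kappa$-regular.
\begin{enumerate}
\item[(a)] Suppose that $0\le t-t'<1/z$, and that slot $t'$ has an idle radio or a probe of price above $z$. Then every channel that is $z$-settled in slot $t$ is used in slot $t'$, and that use is not a probe of price above $z$.
\item[(b)] On any finite interval of slots, the PU can be coupled with the reference system at price $z/K$ so that channel $i$ is $z$-settled whenever $Z_i(t)=1$.
\end{enumerate}
\end{lem}
\begin{proof}
A settled channel is either held or has a large AoI, which gives (a). For (b) we thin the settled periods until they form a Markov chain. Both parts are proved in Appendix~\ref{app:settled}.
\end{proof}

The settled process has memory and is not a reversible Markov chain, whereas the reference system is one. Reversibility lets us show that deep shortages come in clusters. An SU pays for retrying a slow channel only once per cluster.

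\begin{lem}\label{lem:hit}
Let $y\in[\theta_0,d)$ and $b=b(y)$, and let $w\ge1$ and $1\le\delta\le b/2$ be integers. Let $P_w$ be the probability that $F(t)<L$ in at least one of $w$ consecutive slots. Then
\begin{equation}\label{eq:hit}
\frac{P_w}{w}\lesssim\frac{4^{-(b-\delta)}\sqrt{\rho_{b-\delta}}}{w}+\sum_{k=b-\delta}^{b-1}\frac{g_{k+1}}{\delta^2\sigma_k^2}.
\end{equation}
\end{lem}
\begin{proof}
In Appendix~\ref{app:hit} we apply a variational bound to a test function that rises gradually across $\delta$ blocks.
\end{proof}

The factor $\delta^{-2}$ is what makes the sum over time scales converge.

\subsection{Charging the Probes}
Fix $u_0\ge4$ with $4^{u_0}\ge K$. A probe of channel $j$ at price $\chi$ is \emph{excess} if $\chi>2\kappa d$. Otherwise, it is \emph{routine} if $\chi\le4^{8u_0}\theta_j$, and \emph{early} if not.

\begin{lem}\label{lem:routine}
Under a $\kappa$-regular policy, the rate of excess and routine probes, plus $d$ times the rate of idle radios, is $\lesssim G+B$.
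\end{lem}
\begin{proof}
Routine probes of channels with $\bq_j<\theta_0$ are widely spaced. The other events are controlled by the expected shortage $s(y)$, as shown in Appendix~\ref{app:routine}.
\end{proof}

\begin{lem}\label{lem:early}
Under a $\kappa$-regular policy, the rate of early probes is $\lesssim G+B$.
\end{lem}
\begin{proof}
Appendix~\ref{app:early} uses Lemma~\ref{lem:hit} to show that probes with $\log_4(\chi/\theta_j)\in(8u,10u]$ have total rate $\lesssim(G+B)/u$. It then sums over a geometric sequence of values of $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:lower} gives $G+B\le18\ell^*$. Up to any time, the number of collisions is at most the number of probes. Lemmas~\ref{lem:routine} and~\ref{lem:early} therefore give $\ell^\pi\le M_\kappa(G+B)$. Lemma~\ref{lem:regular} gives the last claim.
\end{proof}

\section{Heuristic Index Policy}\label{sec:heur}
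The heuristic index of \cite{nam} ranks waiting channels by decreasing $V_i=p_i(\Delta_i)/q_i$, the expected number of packets delivered before the next collision. In the simulations of \cite{nam} it performs almost as well as the Whittle index.

The two indices differ when channel speeds are far apart. Suppose that the SU is relying on channels of speed $Q$ while channels of speed $q\ll Q$ are occupied. The Whittle index retries a slow channel after about $1/\sqrt{qQ}$ slots. The heuristic index does so after only about $1/Q$ slots.

\begin{mdframed}
\begin{thm}\label{thm:heur}
Let $L=1$, $\gamma=0$ and $N=2m$ with $m\ge3$. Let $m$ channels have transition probability $2^{-3m}$ and the others $2^{-m}$. The heuristic index policy, transmitting in every slot, has loss at least $cN\ell^*$ for a universal constant $c>0$.
\end{thm}
\end{mdframed}
\begin{proof}
While all slow channels are occupied, each long stay on a fast channel is followed by $m$ failed probes. Appendix~\ref{app:heur} counts them.
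\end{proof}

\section{Conclusion}\label{sec:concl}
For independent symmetric Markov channels, we showed that the minimum loss is $G+B$ up to a universal constant, and that the Whittle index policy of \cite{nam} attains this order. The property of the index that matters is its size, $\max(q_i,1/(q_i\Delta_i^2))$. Ranking channels by the expected length of the next run does not give the same guarantee.

Three questions remain open here: 1) the best constant, since the one from our proof is far too large for numerical use, 2) channels with unequal stationary occupancies, and 3) occupancies that are correlated across channels.

\appendices

\section{Proof of Theorem~\ref{thm:lower}: Lower Bounds}\label{app:lower}
\textbf{The bound $G/2$.} Condition on all channel states up to slot $t-1$ and on the action in slot $t$. A radio on a channel $j$ that was free costs $q_j\ge\bq_j$ in expectation. Any other radio costs at least $d/2$. The expected loss is thus at least half the sum of the $L$ smallest numbers among the $\bq_j$ of the free channels and $L$ copies of $d$. This sum is
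\[
\int_0^d\big(L-\#\{j:X_j(t-1)=0,\ q_j\le\theta\}\big)^+d\theta,
\]
and its expectation is $G$.

\textbf{The bound $B/16$.} Fix $\theta\in(0,d]$ and a channel, whose index we omit. Let
\[
\phi=\frac\theta4,\quad x=\sqrt{\frac q\theta},\quad\lambda=\frac\phi2(1-x)^+,\quad V=\frac{\phi-\lambda}q .
\]
We claim that $p=p(\Delta)$ satisfies
\begin{equation}\label{eq:dual}
pV-1\le\Delta\lambda,\qquad \phi-pV\le\Delta\lambda
\end{equation}
for all $\Delta\ge1$. The second inequality follows from $p\ge q$. If $x\ge1$, the first holds because $V\le1$. If $x<1$, then
\begin{equation}\label{eq:bracket}
pV-\Delta\lambda=\frac{2xp-(1-x)(q\Delta-p)}{8x^2}.
\end{equation}
The increments $p(s+1)-p(s)=q-2qp(s)$ lie in $[0,q]$. Hence $q\Delta-p\ge0$ and
\[
q\Delta-p\ge\sum_{s=0}^{\Delta-1}2p(s)\big(p(s+1)-p(s)\big)\ge p^2-qp .
\]
For $x>1/2$, the numerator of \eqref{eq:bracket} is at most $x\le2x^2$. For $x\le1/2$, it is at most $2xp-p^2/2+qp/2\le2x^2+q\le3x^2$. This proves \eqref{eq:dual}.

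Credit the channel with $\phi$ per success and $-1$ per collision. Give it potential $V-1-\phi$ when it was last seen free, and $0$ otherwise. Consider a use that comes $\Delta$ slots after the previous one. By independence, given the SU's history, the expected credit plus change of potential is $pV-1$ if the channel was last seen occupied. It is $\phi-pV$ if the channel was last seen free. By \eqref{eq:dual}, the expected credit over $T$ slots is at most $\lambda T+O(1)$.

Finally, $2(C+dI)\ge C+\phi(C+I)=\phi L-(\phi R-C)$. Summing the credits over all channels gives $2\ell^\pi\ge\frac\theta8(2L-a(\theta))$. \qed

\section{Proof of Lemma~\ref{lem:regular}: Regularity}\label{app:regular}
Let $\Sigma$ be the sum in \eqref{eq:index}. Then $\Sigma\le\min(\Delta^2,1/(4q^2))$, so $c(\Delta)\ge\chi/2$. For $s\le\lceil1/(4q)\rceil$ we have $(1-2q)^{s-1}\ge1/2$. Hence $\Sigma\ge\frac14\min(\Delta^2,1/(16q^2))$ and $c(\Delta)\le64\chi$. Since $c$ is nonincreasing,
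\[
\chi/2\le c(\Delta)\le c(\Delta-1)\le256\chi ,
\]
where the last inequality needs $\Delta\ge2$.

Property (R1) holds by definition, and (R3) follows from $\chi/2\le c(\Delta)\le1/\gamma$. For (R2), let $\Delta_i\ge2$ and $512\chi_i\le d$. Channel $i$ passes the threshold test because $d<1/\gamma$. If it is unused, then $L$ channels are ranked ahead of it. Each of them is held or has ranking value at most $256\chi_i$. All of them are therefore used, and each probe has price at most $512\chi_i$.

Changing $q_i$ by a factor of at most $r$ changes $\chi_i$ by a factor of at most $r$, which gives the second claim. \qed

\section{Proof of Lemma~\ref{lem:blocks} and Corollary~\ref{cor:sensing}: Blocks}\label{app:blocks}
Let
\[
h(n)=1-\frac{\tau(n+1)}{\tau(n)}=\frac{\P(\mathrm{Bin}(n)=L-1)}{2\tau(n)}\le\frac12 .
\]
It vanishes for $n<L-1$. For $n\ge L-1$, ratios of binomial coefficients give
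\begin{equation}\label{eq:haz}
\frac1{2h(n)}=\sum_{i=0}^{L-1}\prod_{v=1}^{i}\frac{L-v}{n-L+v+1},
\end{equation}
so $h$ is nondecreasing.

Take $n=2L+m$ with $m\ge0$, and put $\mu=\min(1,(m+\sqrt L)/L)$. The $v$-th factor in \eqref{eq:haz} is $1-\frac{m+2v+1}{L+m+v+1}$. It is at most $\exp(-\frac{m+2v}{2L+m})$, so the sum is $\lesssim1/\mu$. If $\mu\le1/8$, each factor with $v\le1/(8\mu)$ is at least $1-3\mu$, so the sum is $\gtrsim1/\mu$. If $\mu>1/8$, the term $i=0$ gives the same bound. Thus $h(2L+m)\asymp\mu$.

We have $\tau(2L-1)=1/2$, so $n_1\ge2L$ and $\tau(2L)\ge1/4$. Summing the estimate for $h$ gives
\[
\ln\frac1{\tau(2L+m)}\asymp1+\frac{m^2}{L+m}.
\]
Since $4^{-k}/2<\tau(n_k)\le4^{-k}$, it follows that $n_k-2L+\sqrt L\asymp k+\sqrt{kL}=k\sigma_k$. Hence $h(n_k)\asymp1/\sigma_k$, and monotonicity of $h$ gives the last claim of the lemma. Between $n_k$ and $n_{k+1}$, $\tau$ falls by a factor between $2$ and $8$, so $n_{k+1}-n_k\asymp\sigma_k$. The estimate of $\psi(n_k)$ follows from
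\begin{equation}\label{eq:psi}
\psi(n)=\tfrac12\sum_{m\ge n}\tau(m).
\end{equation}

For the corollary, let $n=2L+\lceil\sqrt L\rceil$, so that $\tau(n)\gtrsim1$. By \eqref{eq:psi}, $\psi(m)\gtrsim(n-m)^+$, and hence $G\gtrsim\sum_{j\le n}\bq_j$. For $\theta\le d$,
\begin{align*}
\theta(2L-a(\theta))&\le\sqrt\theta\sum_{j\le n}\sqrt{\bq_j}-\theta\sqrt L\\
&\le\frac{n}{4\sqrt L}\sum_{j\le n}\bq_j\lesssim\sqrt L\,G,
\end{align*}
by maximizing over $\theta$ and applying Cauchy--Schwarz. \qed

\section{Proof of Lemma~\ref{lem:budget}: The Base Price}\label{app:budget}
Choose an absolute $c_0\ge1$ with $n_1\le2L+c_0\sqrt L$, and let $n^-=\#\{j:\bq_j<\theta_0\}$. If $\theta_0=\bq_{n_1}$, then $n^-<n_1$. Otherwise, minimality in \eqref{eq:theta0} gives $n^-\le2L+Y$. In both cases,
\begin{equation}\label{eq:nminus}
n^-\le2L+Y+c_0\sqrt L .
\end{equation}
In particular, $\sum_{\bq_j<\theta_0}\omega_j\le2Y+c_0\sqrt L$.

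We have $a(\theta_0/16)=\sum_j(1-4\omega_j)^+$. If $\omega_{2L}\le1/4$, the first $2L$ terms add up to $2L-4Y$, and by \eqref{eq:nminus} the others add up to at most $Y+c_0\sqrt L$. If $\omega_{2L}>1/4$, the first $2L$ terms add up to at most $2L-Y$ and the others vanish. Either way,
\[
16B\ge\theta_0(Y-c_0\sqrt L).
\]
If $Y\ge2c_0\sqrt L$, this gives $\theta_0(Y+\sqrt L)\lesssim B$. Otherwise $n^-\le2L+3c_0\sqrt L$, and Lemma~\ref{lem:blocks} gives
\[
G\ge\theta_0\psi(n^-)\gtrsim\theta_0\sqrt L\gtrsim\theta_0(Y+\sqrt L).
\]

Since $\sigma_k$ decreases, $\sum_kg_k\le2\sum_k(\theta_0+\bq_{n_k})\sigma_k4^{-k}$. The terms with $\theta_0$ add up to $\lesssim\theta_0\sqrt L$. By Lemma~\ref{lem:blocks}, the others satisfy
\[
\sum_k\bq_{n_k}\sigma_k4^{-k}=\int_0^d\sum_{k:\,n_k>n(\theta)}\sigma_k4^{-k}\,d\theta\lesssim G .
\]
This proves \eqref{eq:budget}.

If $v<k/2$, the set $\mathcal J$ consists of at most $2v+1$ blocks. None is the first block, and each has size $\lesssim\sigma_k$. Both \eqref{eq:count} and \eqref{eq:wcount} follow. If $v\ge k/2$, then $\mathcal J$ has $\lesssim v\sigma_k$ members larger than $2L$. For \eqref{eq:count}, it remains to note that $L\le k\sigma_k^2$. For \eqref{eq:wcount}, let $b=b(y)$. Then $\bq_{n_{b+1}}>\theta_0$, so $n_{b+1}>n(\theta_0)\ge2L+Y$. Hence the first $2L$ channels have total weight $Y\lesssim b\sigma_b\lesssim k\sigma_k$. \qed

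\section{Proof of Lemma~\ref{lem:short}: Shortages}\label{app:short}
For $i\le n_k$, we have $q_i=\omega_i^2\theta_i$ and
\[
\theta_i\le\min\big(y,\ \hT_k2^{-(k-k(i))}\big).
\]
By \eqref{eq:wcount}, the channels with $0\le k-k(i)\le v$ have total weight $\lesssim(v+1)\sigma_k$. Summation by parts gives
\begin{align}
\sum_{i\le n_k}\sqrt{q_i/y}&\lesssim\sigma_k\sum_{v\ge0}\min\big(1,\sqrt{\rho_k}\,2^{-v/2}\big)\notag\\
&\lesssim\sigma_k(1+\ln\rho_k).\label{eq:erase}
\end{align}
In the same way,
\[
\sum_{i\le n_k}q_i\lesssim\sigma_k\sum_{v\ge0}\min(y,\hT_k2^{-v})\lesssim\sigma_k\hT_k\frac{1+\ln\rho_k}{\rho_k},
\]
which implies \eqref{eq:speed}.

Generate $Z_i$ by erasing a fair coin with probability $\eta_i$, and let $J$ count the erasures among $i\le n_k$. Given $J$, the variable $F_{n_k}$ has the law of $\mathrm{Bin}(n_k-J)$. By Lemma~\ref{lem:blocks} and \eqref{eq:psi}, there is an absolute $c_1$ with
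\begin{align*}
\tau(n_k-J)&\le4^{-k}e^{c_1J/\sigma_k},\\
\psi(n_k-J)&\le\psi(n_k)+J\tau(n_k-J)\\
&\lesssim\sigma_k4^{-k}e^{(c_1+1)J/\sigma_k}.
\end{align*}
Since $\sigma_k\ge1$, \eqref{eq:erase} gives
\[
\E e^{(c_1+1)J/\sigma_k}\le\exp\Big(\frac{c_2}{\sigma_k}\sum_{i\le n_k}\eta_i\Big)\le(e\rho_k)^{c_3\alpha},
\]
with absolute constants $c_2,c_3$ that do not depend on $\alpha$. Choose $\alpha=\min(1/2,1/(2c_3))$. This proves \eqref{eq:prob}, and also $s(y)\le\E(L-F_{n_b})^+\lesssim\sigma_b4^{-b}\sqrt{\rho_b}$. Since $y\rho_b\le\hT_{b+1}$ and $\Theta_{b+1}\le\hT_{b+1}$, we obtain \eqref{eq:shigh}.

For \eqref{eq:slow}, we use $\E(L-F)^+\le(L-\E F)^++\sqrt L$. If $\E F\le L$, this holds because the variance of $F$ is at most $L$. Otherwise, first lower the means of the summands until $\E F=L$. Finally, $\E F\ge a(y)/2$, so $y(L-\E F)^+\le B$. \qed

\section{Proof of Lemma~\ref{lem:settled}: Settled Channels}\label{app:settled}
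For $q_i\le z/K$, we have $\sqrt{q_iz}\le\min(1,z)$.

\textbf{Part (a).} Let channel $i$ be $z$-settled in slot $t$. If it is held in slot $t'$, it is used by (R1). Otherwise its last collision preceded slot $t-H_i$, so its AoI in slot $t'$ is at least
\[
H_i-1/z\ge3\kappa/\sqrt{q_iz}\ge2 .
\]
Its price is then at most $z/(2\kappa^2)$, so $\kappa\chi_i\le\min(d,z)$. The claim follows from (R2).

\textbf{Part (b).} We couple the channels independently and omit the index. Since $H\le5\kappa/\sqrt{qz}$ and $\eta=10\kappa\sqrt{q/z}$, we have $2qH\le\eta\le1/2$. Let $U(t)\in\{0,\dots,H\}$ be the length of the free run ending in slot $t-1$, capped at $H$. The channel is settled exactly when $U(t)=H$. Put $r=q(1-\eta)$ and $\beta=1/(1+\eta)$.

We build $Z$ forward in time from $U$ and independent coins. We maintain the following property, conditionally on the history of $Z$ up to $t$. If $Z(t)=1$, then $U(t)=H$. If $Z(t)=0$, then
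\begin{equation}\label{eq:inv}
\P(U=0)=\beta,\quad \P(U=i)\le\frac{q\beta}{1-r}\quad(0<i<H).
\end{equation}

In the first slot, $\P(U=0)=1/2$ and $\P(U=i)\le q/2$ for $0<i<H$. Hence $\P(U=H)\ge(1-\eta)/2$. Set $Z=1$ on a part of $\{U=H\}$ of probability $(1-\eta)/2$. Then \eqref{eq:inv} holds.

\textbf{Case 1)} $Z(t)=1$. The next value of $U$ is $0$ with probability $q$ and $H$ otherwise. Set $Z(t+1)=0$ in the first event, and on a part of the second event of probability $q\eta$. The switch has probability $q(1+\eta)$, and \eqref{eq:inv} holds after it.

\textbf{Case 2)} $Z(t)=0$. The next value of $U$ is $0$ with probability $\beta(1-q)+(1-\beta)q=\beta(1-r)$. Each value $0<i<H$ has probability at most $q\beta$, because $1-q\le1-r$. The value $H$ therefore has probability at least
\[
\beta\big(\eta+r-(H-1)q\big)\ge r,
\]
where we used $\eta(1-r)\ge qH$. Set $Z(t+1)=1$ on a part of this event of probability $r$. Conditioning on $Z(t+1)=0$ divides the other probabilities by $1-r$, which restores \eqref{eq:inv}.

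Given its own history, $Z$ switches with the required probabilities, and it starts from its stationary law. \qed

\section{Proof of Lemma~\ref{lem:hit}: Hitting a Shortage}\label{app:hit}
\textbf{A variational bound.} Let $P$ be the transition operator of the reference system. It is self-adjoint under the stationary law. Let $\mathcal A=\{F<L\}$, let $T_{\mathcal A}\ge0$ be its hitting time, and put $\beta=1-1/w$ and $\varphi(x)=\E_x\beta^{T_{\mathcal A}}$. The operator $D=\mathrm{Id}-\beta P$ is positive definite. Moreover, $\varphi=1$ on $\mathcal A$ and $D\varphi=0$ off $\mathcal A$.

If $f=1$ on $\mathcal A$, then $\langle f-\varphi,D\varphi\rangle=0$. Hence
\[
\langle f,Df\rangle\ge\langle\varphi,D\varphi\rangle=\langle1,D\varphi\rangle=(1-\beta)\E\varphi .
\]
Since $\beta^{w-1}\ge1/e$, we have $P_w\le e\,\E\varphi$. With $\mathcal E(f)=\langle f,(\mathrm{Id}-P)f\rangle$, this gives
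\begin{equation}\label{eq:cap}
P_w/w\le e\big(\E f^2/w+\mathcal E(f)\big).
\end{equation}

The operator $P$ is a product of commuting operators $P_i$, where $P_i$ resamples $Z_i$ with probability $2q_i$. Their eigenvalues lie in $[0,1]$, so $\mathrm{Id}-P\preceq\sum_i(\mathrm{Id}-P_i)$. Thus
\begin{equation}\label{eq:es}
\mathcal E(f)\le\tfrac12\sum_iq_i\,\E(\partial_if)^2,
\end{equation}
where $\partial_if$ is the value of $f$ at $Z_i=0$ minus its value at $Z_i=1$.

\textbf{The test function.} Let $\mathcal I=\{n_{b-\delta},\dots,n_b-1\}$ and
\[
f=\frac1{|\mathcal I|}\sum_{m\in\mathcal I}\mathbf 1\{F_m<L\}.
\]
Since $n_b\le n(y)$, we have $f=1$ on $\mathcal A$. Also $\E f^2\le\P(F_{n_{b-\delta}}<L)$, so \eqref{eq:prob} gives the first term of \eqref{eq:hit}.

The quantity $|\mathcal I|\,\partial_if$ counts the $m\in\mathcal I$ with $m\ge i$ and $F_m-Z_i=L-1$. Each $Z_j$ equals $1$ with probability in $[1/4,1/2]$. Given that $m$ is counted, $m+v$ is therefore counted with probability at most $(3/4)^v$. Furthermore, $\P(F_m-Z_i=L-1)\le2\P(F_m=L-1)$. Expanding the square in \eqref{eq:es} yields
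\[
\mathcal E(f)\le\frac8{|\mathcal I|^2}\sum_{m\in\mathcal I}\P(F_m=L-1)\sum_{i\le m}q_i .
\]
The same geometric bound shows that the sum of $\P(F_m=L-1)$ over $n_k\le m<n_{k+1}$ is at most $4\P(F_{n_k}<L)$. By \eqref{eq:prob}, \eqref{eq:speed} and $\rho_k\le\rho_{k+1}$,
\[
\P(F_{n_k}<L)\sum_{i\le n_{k+1}}q_i\lesssim g_{k+1}.
\]
Finally, $|\mathcal I|\gtrsim\delta\sigma_b\gtrsim\delta\sigma_k$ for $k\ge b/2$. Substituting into \eqref{eq:cap} proves \eqref{eq:hit}. \qed

\section{Proof of Lemma~\ref{lem:routine}: Routine Probes}\label{app:routine}
By \eqref{eq:shigh}, \eqref{eq:slow} and \eqref{eq:budget},
\begin{equation}\label{eq:dyadic}
\sum_z z\,s(z/K)\lesssim G+B,
\end{equation}
where $z$ ranges over the numbers $2\kappa d\,2^{-i}\ge\theta_0/2$ with integer $i\ge0$. Indeed, only boundedly many terms have $z/K<\theta_0$. The terms with $b(z/K)=b$ are dominated by a geometric series with sum $\lesssim g_{b+1}$.

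\textbf{Idle radios and excess probes.} By (R3), excess probes occur only if $\gamma<1$, and then $1\le2d$. By Lemma~\ref{lem:settled} with $z=2\kappa d$, the expected number of idle radios and excess probes in a slot is at most $s(z/K)$. Their contribution is at most $2d\,s(z/K)$, which is covered by \eqref{eq:dyadic}.

\textbf{Channels with $\bq_j<\theta_0$.} A probe at price $\chi$ has AoI at least $1/\sqrt{q_j\chi}$. Routine probes of channel $j$ are therefore $\gtrsim1/\sqrt{q_j\theta_0}$ slots apart. Their rate is $\lesssim\omega_j\theta_0$, and \eqref{eq:budget} bounds the sum over $j$.

\textbf{Channels with $\bq_j\ge\theta_0$.} If such a channel has a routine probe, then $\theta_0\le q_j\le2\kappa d$. Hence $q_j\in(z,2z]$ for some $z$ in \eqref{eq:dyadic}. Fix $z$ and a window of $w=\lceil1/z\rceil$ slots.

A routine probe of a channel in this group has $1/(q_j\Delta_j^2)\le4^{8u_0}q_j$. Given the SU's history, it succeeds with probability at least $p_j(\Delta_j)\gtrsim1$. The channel then stays free to the end of the window with probability at least $(1-q_j)^{w-1}\ge1/16$. Let $W$ count the routine probes of the group in the window for which both events occur. The expected number of all its routine probes in the window is then $\lesssim\E W$.

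If $W>0$, consider the slot of the last of these $W$ probes. In that slot, $W$ distinct channels of the group are in use, and none of them is $z$-settled because $q_j>z$. That probe has price above $z$. By Lemma~\ref{lem:settled}(a), all channels that are $z$-settled at the end of the window are also in use. By part (b), $\E W\le s(z/K)$.

The group thus contributes a rate $\lesssim z\,s(z/K)$, and \eqref{eq:dyadic} completes the proof. \qed

\section{Proof of Lemma~\ref{lem:early}: Early Probes}\label{app:early}
Let $u$ range over $u_0(5/4)^i$, $i\ge0$. An early probe of channel $j$ belongs to class $(j,u)$ if its price lies in $(4^{8u}\theta_j,4^{10u}\theta_j]$. These classes cover all early probes. We fix $u$ and show that their total rate over $j$ is $\lesssim(G+B)/u$. Summing over $u$ then proves the lemma.

\textbf{Reduction to a hitting probability.} The class is empty unless $4^{8u}\theta_j<2\kappa d$, so assume this. Put $y=4^{7u}\theta_j$ and $z=Ky$. Then $z\le4^{8u}\theta_j<2\kappa d$ and $y\in[\theta_0,d)$. In particular, $q_j=\bq_j=\omega_j^2\theta_j$.

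A probe in the class has AoI at least $w=\lceil4^{-5u}/(\omega_j\theta_j)\rceil$, so a window of $w$ slots contains at most one. Its price exceeds $z$, so fewer than $L$ channels are $z$-settled in its slot, by Lemma~\ref{lem:settled}(a). By part (b), the rate of the class is at most $P_w/w$ for the reference system at price $y$. We also record that
\begin{equation}\label{eq:w}
1/w\le\omega_j\theta_j4^{5u}=\omega_j\,y\,4^{-2u}.
\end{equation}

Let $b=b(y)$ and $x=b-k(j)$. We have $x\ge-1$, since $\Theta_{k(j)-1}\le\theta_j$ when $k(j)\ge2$.

\textbf{Case 1)} $x\le24u$. If $b\le u$, we use $P_w\le1$. If $b>u$, we use \eqref{eq:hit} with $\delta=\lfloor u/2\rfloor$. We have $y\le\hT_{b+1}$ and, in the second situation, $y\rho_{b-\delta}\le\hT_{b+1}$. By \eqref{eq:w}, the whole rate in the first situation and the first term of \eqref{eq:hit} in the second are both at most
\[
4^{-u}\,\omega_j\hT_{b+1}4^{-b}.
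\]
The channels in this case that share a value of $b$ have $b-24u\le k(j)\le b+1$. By \eqref{eq:wcount}, their total weight is $\lesssim u\sigma_b$. These terms therefore add up to $\lesssim u4^{-u}\sum_bg_{b+1}$.

\textbf{Case 2)} $x>24u$. We use \eqref{eq:hit} with $\delta=\lfloor x/2\rfloor$. Then $b-\delta=k(j)+v$ with $v\ge12u$. Since $\Theta_k\le y$ for $k\le b$, the definition of $\hT$ gives $\hT_{k(j)+v}\le2^v(\hT_{k(j)}+y)$. Using $\theta_j\le\min(y,\hT_{k(j)})$, we obtain
\[
\theta_j\rho_{b-\delta}\le2^{v+1}\hT_{k(j)}.
\]
By \eqref{eq:w}, the first term of \eqref{eq:hit} is at most
\[
2\cdot4^{5u}2^{-v}\,\omega_j\hT_{k(j)}4^{-k(j)}\le2\cdot4^{-u}\,\omega_j\hT_{k(j)}4^{-k(j)}.
\]
The first block has weight $\lesssim Y+\sqrt L$, and block $k\ge2$ has weight $\lesssim\sigma_k$. By \eqref{eq:budget}, these terms add up to $\lesssim4^{-u}(G+B)$.

\textbf{The second term of \eqref{eq:hit}.} Whenever we used \eqref{eq:hit}, every $k\in[b-\delta,b-1]$ satisfies $\delta\gtrsim u+|k-k(j)|$. Summed over $j$, the second terms are therefore
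\[
\lesssim\sum_{k\ge1}g_{k+1}\sum_j\frac1{\sigma_k^2\,(u+|k-k(j)|)^2}.
\]
By \eqref{eq:count}, the number of $j$ with $|k-k(j)|\le2^iu$ is $\lesssim2^iu\sigma_k^2$. The inner sum is thus $\lesssim\sum_{i\ge0}1/(2^iu)=2/u$.

By \eqref{eq:budget}, all three contributions are $\lesssim(G+B)/u$. \qed

\section{Proof of Theorem~\ref{thm:heur}: Heuristic Index}\label{app:heur}
Let $Q=2^{-m}$ and $q=Q^3$. For $L=1$ we have $\psi(n)=2^{-n}$, so $G\le q+Q2^{-m}+2^{-2m}\le3Q^2$. By Theorem~\ref{thm:main} and the bound $B\lesssim\sqrt L\,G$, we have $\ell^*\lesssim Q^2$.

Consider a window of $5/Q$ slots. All slow channels are occupied throughout it with probability at least $2^{-m}(1-5mq/Q)\ge Q/2$. Condition on trajectories of the slow channels for which this happens. The fast channels keep their law.

Either the first $m$ slots of the window are all collisions, or one of them is a success on a fast channel. In the latter case, the next collision comes more than $2/Q$ and at most $3/Q$ slots after the first such success with probability
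\[
(1-Q)^{2/Q}-(1-Q)^{3/Q}\gtrsim1 .
\]
Every slow channel then has AoI at least $2/Q$. Its index is at least $(2/Q)(1-2q)^{2/Q}\ge1/Q$, while every fast channel has index at most $1/(2Q)$. As long as some slow channel has not been retried, the policy therefore selects a slow channel. The next $m$ slots are all collisions, and they lie in the window because $2m\le2/Q$.

Each window thus contains $\gtrsim mQ$ collisions in expectation. The loss is $\gtrsim mQ^2\gtrsim N\ell^*$. \qed

\end{document}
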